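# Why Only Least Squares Parallelizes: A Complexity Perspective on $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with the squared loss can be solved in polylogarithmic parallel time. For every other $\ell_p$ loss, the best known algorithms solve a polynomially long sequence of reweighted least-squares problems, and it has been open whether polylogarithmic parallel time is possible. We answer this question for every exponent. For each fixed rational $p\ge1$ other than $2$, and for $p=\infty$, no algorithm of polylogarithmic depth and quasi-polynomial work approximates $\ell_p$ regression on $n$ examples, *even within a factor of $2^{(\log n)^{1-\varepsilon}}$*, unless every problem in $\mathsf P$ has such an algorithm. That collapse would imply $\mathsf{EXP}=\mathsf{PSPACE}$. The hard instances have polynomially bounded entries and condition number. We then classify all losses with power-law behavior at zero and infinity, which gives the same conclusion for Huber and quantile regression, and we also prove it for the Lasso. The proofs encode a computation as a linear system whose errors are so small and so evenly spread that the $\ell_2$ norm detects them while the $\ell_p$ norm, for a given $p>2$, does not.

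## 1 Introduction

Fitting a linear model by minimizing $\|Ax-b\|_p$ is a basic task in machine learning. The case $p=2$ is least squares, $p=1$ is the standard robust alternative, and large $p$ controls the worst error. Least squares reduces to a linear system, so it can be solved in polylogarithmic parallel time [7, 10]. For other exponents, the usual approach since Lawson [20] has been to solve a weighted least-squares problem, update the weights, and repeat.

Much work has gone into shortening this loop. With $n$ examples and $1<p<\infty$, the number of rounds was reduced to $\tilde O(n^{|1/2-1/p|})$ [8] and then to $\tilde O(n^{|p-2|/(2p+|p-2|)})$ [1]. With $d$ features and $p>2$, it is $\tilde O(d^{(p-2)/(3p-2)})$ [18]. For $p\in\{1,\infty\}$, about $n^{1/3}$ rounds give a constant-factor approximation [12]. All these bounds are polynomial as soon as $p\ne2$. Yet for flows in undirected graphs, both the $\ell_1$ and the $\ell_\infty$ problem can be approximated in polylogarithmic depth [3, 4]. This leaves two questions. Is there any exponent besides $2$ for which regression can be parallelized on general data? If accurate solutions are out of reach, can we at least get rough ones?

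We give a negative answer to both. For every $p\neq2$, approximating $\ell_p$ regression within an almost polynomial factor is as hard to parallelize as an arbitrary polynomial-time computation (Theorem 3.2). The factor cannot be raised much, since least squares already achieves $n^{|1/2-1/p|}$. The result covers all parallel algorithms, whether or not they use reweighting, and has quantitative versions (Theorem 3.3). To our knowledge, no such hardness was known for any $p$, even for a factor of two.

We next turn to general losses. Among those that behave like a power near zero and near infinity, a fast parallel approximation exists exactly when both powers equal two (Theorem 4.2). The squared loss also becomes hard once an $\ell_1$ penalty is added (Theorem 4.3).

## 2 Preliminary

**Parallel computation.** A parallel algorithm is a family of Boolean circuits of fan-in two. Its *work* is the circuit size, and its *depth* is the parallel running time. Families are uniform unless stated otherwise, meaning that they can be printed in polylogarithmic space. On inputs of length $S$, the class $\mathsf{NC}$ allows work $S^{O(1)}$ and depth $(\log S)^{O(1)}$. The class $\mathsf{qNC}$ allows the same depth and work $2^{(\log S)^{O(1)}}$. Logarithms are in base two.

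Our assumption is $\mathsf P\not\subseteq\mathsf{qNC}$. Problems in $\mathsf{qNC}$ are decidable in polylogarithmic space [6], so by padding the assumption follows from $\mathsf{EXP}\ne\mathsf{PSPACE}$.

**Register programs.** Let $\mathbb F$ be the field with a prime number $Q$ of elements. A *memory* is a vector $a\in\mathbb F^k$, where $k=2^m$ and $m\ge1$. A *program* is a list of $T\ge1$ instructions
$$a_h\leftarrow a_h+c\,a_{i_1}a_{i_2},\qquad c\in\mathbb F,\quad h\notin\{i_1,i_2\}.\tag{1}$$
Run from a memory $a^0$, it produces $a^1,\dots,a^T$.

An instance of $\mathsf{Run}(Q,k,T)$ consists of a program, $a^0$, and a memory $a^{\rm goal}$. We are promised that either $a^T=a^{\rm goal}$ (a *match*) or $a^T_1\neq a^{\rm goal}_1$ (a *mismatch*), and must decide which. Every polynomial-time computation can be put in this form (Appendix A).

## 3 Least Squares is the Only Parallelizable $\ell_p$ Regression

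### 3.1 Problem formulation

Throughout, $p$ is a fixed rational number in $[1,\infty)$ or $p=\infty$, and hidden constants may depend on it. The input is $A\in\mathbb Q^{n\times d}$ and $b\in\mathbb Q^n$, with $d\le n$ and entries of at most $n$ bits. Write
$$\mathrm{opt}_p=\min_{x\in\mathbb R^d}\|Ax-b\|_p.$$
A *$G$-approximation* outputs a number $v$ with $\mathrm{opt}_p\le v\le G\cdot\mathrm{opt}_p$.

Lower bounds for this task also apply to finding good coefficients, because the residual norm of a given $x$ can be estimated within a factor of two in $\mathsf{NC}$.

### 3.2 Theoretical results

We first record the known positive result. It follows from parallel linear algebra [7, 10] and the standard comparison between the $\ell_p$ and $\ell_2$ norms.

**Proposition 3.1.** *An exact least-squares solution can be computed in $\mathsf{NC}$. Its residual has $\ell_p$ norm at most $n^{|1/2-1/p|}\,\mathrm{opt}_p$.*

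Our main result says that a fast parallel algorithm cannot do much better.

**Theorem 3.2.** *Assume $\mathsf P\not\subseteq\mathsf{qNC}$. For every $p\neq2$ and every $\varepsilon\in(0,1)$, $\ell_p$ regression has no $2^{(\log n)^{1-\varepsilon}}$-approximation in $\mathsf{qNC}$. This holds even when $A$ and $b$ have integer entries of magnitude at most $n^3$, and $A$ has full column rank and condition number $n^{O(1)}$.*

The assumption cannot be weakened. The ellipsoid method gives a $2$-approximation in polynomial time [17], so $\mathsf P\subseteq\mathsf{qNC}$ would put that approximation in $\mathsf{qNC}$.

**How much depth is needed?** The same reduction shows that even far more than polylogarithmic depth would speed up general computation.

**Theorem 3.3.** *Suppose that, for some $p\ne2$, $\ell_p$ regression has a constant-factor approximation with polynomial work and depth $D(n)$.*

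1. *If $D(n)=2^{o(\sqrt{\log n})}$, then every problem in $\mathsf P$ can be solved on inputs of length $S$ with quasi-polynomial work and depth $S^{o(1)}$.*
2. *If $D(n)=n^{o(1)}$, then there is a constant $C$ such that, for every fixed $k$ and all large primes $Q$, the problem $\mathsf{Run}(Q,k,T)$ with $T\le\sqrt Q$ can be solved with work $Q^{C\log k}$ and depth $Q^{o(1)}$.*

For comparison with the second part, running the program takes $T$ sequential steps. The usual parallel alternative composes transition tables and takes work at least $Q^k$.

*Proof sketch.* A finite automaton can be written as a linear system, with one unknown for each time and state that indicates whether the state is visited; see, for example, Feng et al. [13]. Our programs have $Q^k$ states, which is too many. We instead index the unknowns by a random *sketch* of the memory. We lay the memory out as a matrix and compress it on both sides to size $w\times w$, for a constant $w$.

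To execute an instruction, we move the $m$ address bits one at a time from the column index to the row index. Each move expands the columns, restacks them as rows, and shrinks the rows again. Shrinking is done by *folds*: a fold adds random multiples of the last row to other rows and then deletes it. Two rows are protected from these additions, so after $m$ moves the sketch displays the two registers that the instruction reads. We apply the instruction to the sketch and reverse the moves.

For each fold, the system asks that the indicator of a matrix equal the average indicator of its folded versions. In a match, the true indicators satisfy these equations up to the probability that two matrices collide. In a mismatch, the equations along the true run add up to a contradiction, which forces a large residual. This handles $p>2$, and duality handles $p<2$. Appendices B to D give the full proofs. ∎

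**Where does the exponent 2 enter?** Put $M=Q^w$. Up to powers of $Q$ that do not grow with $w$, the costliest fold produces $M^2$ errors of size $1/M$. Their $\ell_p$ norm is $M^{2/p-1}$, which tends to zero exactly when $p>2$. It matters that rows are folded one at a time. Compressing $2w$ rows to $w$ in a single step would produce about $M^3$ errors of the same size and would only work for $p>3$.

We note three consequences. *First*, a round that computes weights in $\mathsf{NC}$, solves polynomially many weighted least-squares problems, and rounds the results to polynomially many bits has polylogarithmic depth. So polylogarithmically many such rounds do not suffice, however the weights are chosen.

*Second*, the parallel algorithms for undirected flows [3, 4] cannot be extended to general matrices.

*Finally*, the proofs also apply to nonuniform circuits, if we assume that some problem in $\mathsf P$ has no nonuniform $\mathsf{qNC}$ circuits. This version covers randomized algorithms [2] and trained networks. For example, a layer of a polynomial-size log-precision Transformer has logarithmic circuit depth [25]. Such a model therefore cannot approximate $\mathrm{opt}_p$ in context with polylogarithmically many layers and generated tokens.

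## 4 Quadratic Growth is Necessary for General Losses

Many losses used in practice treat small and large residuals differently. We now show that a departure from quadratic growth at either scale makes regression sequential.

### 4.1 Losses of power type

For a loss $\varphi:\mathbb R\to[0,\infty)$, *$\varphi$-regression* asks for $\inf_x\sum_i\varphi((Ax-b)_i)$. Approximation is defined as before.

**Definition 4.1.** Let $p_0,p_\infty\ge1$ be rational. The loss $\varphi$ has *type* $(p_0,p_\infty)$ if there are constants $0<c\le C$ such that
$$c|t|^{p_0}\le\varphi(t)\le C|t|^{p_0}\ \text{ for }|t|\le1,\qquad c|t|^{p_\infty}\le\varphi(t)\le C|t|^{p_\infty}\ \text{ for }|t|\ge1.$$

| Loss | Type |
|---|---|
| Squared, expectile | $(2,2)$ |
| Huber, pseudo-Huber, log-cosh | $(2,1)$ |
| Absolute, quantile | $(1,1)$ |

### 4.2 Theoretical results

**Theorem 4.2.** *Let $\varphi$ have type $(p_0,p_\infty)$. If $p_0=p_\infty=2$, then $\varphi$-regression has a constant-factor approximation in $\mathsf{NC}$. Otherwise, assuming $\mathsf P\not\subseteq\mathsf{qNC}$, it has no $2^{(\log n)^{1-\varepsilon}}$-approximation in $\mathsf{qNC}$ for any $\varepsilon\in(0,1)$.*

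Penalties behave in the same way. Ridge regression is a least-squares problem and lies in $\mathsf{NC}$, while its $\ell_1$ counterpart is hard.

**Theorem 4.3.** *Assume $\mathsf P\not\subseteq\mathsf{qNC}$. For every $\varepsilon\in(0,1)$, the Lasso value $\min_x\left(\|Ax-b\|_2^2+\|x\|_1\right)$ has no $2^{(\log n)^{1-\varepsilon}}$-approximation in $\mathsf{qNC}$.*

Both theorems are proved in Appendix D.

## 5 Related Work

The parallel hardness of optimization was first studied for linear programming, which is $\mathsf P$-complete both exactly [11] and approximately [24, 28]. The closest earlier result is that of Kalai, Raz and Regev [19]. They use no-signaling proofs to show that approximate linear programming is hard in small space, even when the polytope can be preprocessed. All these reductions rely on one-sided constraints. Writing such a constraint as a residual introduces an offset comparable to its slack, so the direct translation to $\ell_1$ or $\ell_\infty$ regression leaves a gap of only $1+o(1)$. It also does not address $1<p<\infty$. Exact hardness alone says little about approximation: positive linear programs, for instance, can be approximated in $\mathsf{NC}$ [22].

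Another line of work proves lower bounds for parallel convex optimization with a first-order oracle [9, 26]. These bounds are unconditional, but they hide the objective from the algorithm, whereas a regression algorithm sees all its data. In learning theory, parallel complexity was studied by Vitter and Lin [29] and, for large-margin classification, by Long and Servedio [21].

Our construction uses several known ideas. Merging claims by random linear combinations, one address bit at a time, comes from the sum-check protocol [23] and from interactive proofs with small-space verifiers [14, 15]. Our sketches are random tensor trains [27], and we use Bennett's method for undoing a computation [5]. What we add is a chain of sketches whose steps are all two-sided equations, with collision errors controlled in $\ell_p$ for $p$ arbitrarily close to $2$.

## 6 Limitations and Future Directions

We have shown that, unless all of $\mathsf P$ parallelizes, $p=2$ is the only exponent for which regression can be even roughly solved in polylogarithmic depth.

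Several questions remain. First, our reduction from circuits has quasi-polynomial size. We do not prove $\mathsf P$-completeness under logarithmic-space reductions, and it is open whether $\mathsf P\ne\mathsf{NC}$ alone excludes an $\mathsf{NC}$ approximation. Second, we exclude depth $n^{o(1)}$ only if the speed-up in Theorem 3.3(2) is impossible, and we do not determine whether the exponent $(p-2)/(3p-2)$ is optimal. Finally, our bounds concern worst-case data and linear predictors. Natural data distributions, or nonlinear predictors that compete with the best linear one, may allow faster algorithms.

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[2] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[3] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. *SODA*, 2024.

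[4] A. Andoni, C. Stein, P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. *STOC*, 2020.

[5] C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

[6] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.

[7] A. Borodin, J. von zur Gathen, J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 1982.

[8] S. Bubeck, M. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*, 2018.

[9] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[10] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

[11] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.

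[12] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[13] G. Feng, B. Zhang, Y. Gu, H. Ye, D. He, L. Wang. Towards revealing the mystery behind chain of thought: a theoretical perspective. *NeurIPS*, 2023.

[14] L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theor. Comput. Sci.*, 1993.

[15] S. Goldwasser, Y. T. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.

[16] R. Greenlaw, H. J. Hoover, W. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[17] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

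[19] Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

[20] C. Lawson. *Contributions to the Theory of Linear Least Maximum Approximation*. PhD thesis, UCLA, 1961.

[21] P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.

[22] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[23] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[24] N. Megiddo. A note on approximate linear programming. *Inf. Process. Lett.*, 1992.

[25] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. *TACL*, 2023.

[26] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[27] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.

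[28] M. Serna. Approximating linear programming is log-space complete for P. *Inf. Process. Lett.*, 1991.

[29] J. Vitter, J.-H. Lin. Learning in parallel. *Information and Computation*, 1992.

# Appendix

Appendix A converts circuits into register programs. Appendix B constructs a chain of sketches for a program, and Appendix C turns that chain into a linear system. Appendix D derives the theorems.

## A Additional Background

Evaluating a topologically ordered circuit of NAND gates on a given input is $\mathsf P$-complete under logarithmic-space reductions [16]. Let $S\ge2$ be its total number of inputs and gates.

**Lemma A.1.** *For every prime $Q$, evaluating such a circuit reduces to $\mathsf{Run}(Q,k,2S+1)$, where $k$ is the least power of two that is at least $S+2$. The reduction uses space $O(\log(SQ))$.*

*Proof.* Start with $a_1=0$ and $a_2=1$. Give each input a register holding its bit, give each gate a register holding $1$, and set unused registers to $0$.

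For each gate $h$ in order, with predecessors $i_1,i_2$, execute $a_h\leftarrow a_h-a_{i_1}a_{i_2}$. This computes its NAND value. Next execute $a_1\leftarrow a_1+a_2a_o$, where $o$ is the output gate. Then undo the gate instructions in reverse order by flipping their signs. Pad with instructions that have $c=0$.

The final memory is $a^0+e_1$ if the circuit outputs $1$, and $a^0$ otherwise. Take $a^{\rm goal}=a^0+e_1$. ∎

## B Technical Lemmas

In Appendices B and C, fix an exponent $s\in(2,\infty]$ and set
$$w=\left\lceil\frac{3s-2}{s-2}\right\rceil\quad(s<\infty),\qquad w=3\quad(s=\infty).$$
In both cases $w\ge3$. All matrices in Appendix B are over $\mathbb F$.

### B.1 Folding a row

For $w\le r<2w$, define
$$U_r=\{u\in\mathbb F^r:u_1=u_2=0\},\qquad \Phi_u=[\,I_r\mid u\,]\in\mathbb F^{r\times(r+1)}.$$
Left multiplication by $\Phi_u$ adds multiples of the last row to the other rows and deletes it. The first two rows do not change.

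**Lemma B.1.** *For nonzero $\Delta\in\mathbb F^{(r+1)\times w}$, let $\kappa(\Delta)=\Pr_{u\in U_r}[\Phi_u\Delta=0]$. The real vector $(\kappa(\Delta))_{\Delta\neq0}$ has $\ell_s$ norm at most $1/Q$.*

*Proof.* Let $\delta$ be the last row of $\Delta$, and let $\Delta'$ consist of the other rows. Then $\Phi_u\Delta=0$ means $\Delta'=-u\delta$. If $\delta=0$, this is impossible because $\Delta\ne0$. If $\delta\neq0$, it holds for at most one $u$.

Thus every nonzero $\kappa(\Delta)$ equals $1/|U_r|=Q^{-(r-2)}\le1/Q$, which settles $s=\infty$. Each $\Delta$ with $\kappa(\Delta)\ne0$ is determined by a pair $(u,\delta)$, so there are at most $|U_r|Q^w$ of them. For finite $s$,
$$\sum_{\Delta\ne0}\kappa(\Delta)^s\le Q^w|U_r|^{1-s}\le Q^{\,w-(w-2)(s-1)}\le Q^{-s}.$$
The last inequality is equivalent to $w(s-2)\ge3s-2$. ∎

By transposition, the lemma also holds for the column fold $X\mapsto X\Phi_u^\top$ on $\mathbb F^{w\times(r+1)}$.

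### B.2 Sketching the memory

A *seed* $\omega$ consists of *components* $\alpha_{j,r},\beta_{j,r}\in U_r$, for $1\le j\le m$ and $w\le r<2w$. Let $\Omega$ be the set of seeds. Since $\sum_{r=w}^{2w-1}(r-2)\le3w^2/2$, we have $|\Omega|\le Q^{3mw^2}$. Write $\alpha_j=(\alpha_{j,r})_r$ and
$$\Psi(\alpha_j)=\Phi_{\alpha_{j,w}}\Phi_{\alpha_{j,w+1}}\cdots\Phi_{\alpha_{j,2w-1}}\in\mathbb F^{w\times2w},$$
and likewise for $\beta_j$.

For a matrix with left half $X$ and right half $X'$, let
$$\operatorname{stack}[\,X\mid X'\,]=\begin{bmatrix}X\\X'\end{bmatrix}.$$
Given a memory $a$, let $M_0$ be $a$ written as a row, and let $M_j=\operatorname{stack}(M_{j-1})$. The matrix $M_j$ has shape $2^j\times2^{m-j}$ and contains each register exactly once.

Fix an instruction that reads registers $i_1,i_2$. Let $\Pi_j$ be the $2w\times2w$ permutation matrix that, for each $\nu\in\{1,2\}$, swaps rows $\nu$ and $w+\nu$ if register $i_\nu$ lies in the right half of $M_{j-1}$. It fixes all other rows.

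Define $L_j\in\mathbb F^{w\times2^j}$ and $R_j\in\mathbb F^{2^{m-j}\times w}$ by
$$L_0=(1,\dots,1)^\top,\qquad L_j=\Psi(\alpha_j)\,\Pi_j\operatorname{diag}(L_{j-1},L_{j-1}),$$
$$R_m=(1,0,\dots,0),\qquad R_{j-1}=\operatorname{diag}(R_j,R_j)\,\Psi(\beta_j)^\top.$$
The sketches are
$$V_j(a,\omega)=L_jM_jR_j\in\mathbb F^{w\times w},\qquad Y_j(a,\omega)=L_{j-1}M_{j-1}\operatorname{diag}(R_j,R_j)\in\mathbb F^{w\times2w}.$$
Both are linear in $a$.

**Lemma B.2.** *The sketches have the following properties.*

1. *For $1\le j\le m$, $\;V_{j-1}=Y_j\Psi(\beta_j)^\top$ and $V_j=\Psi(\alpha_j)\Pi_j\operatorname{stack}(Y_j)$.*
2. *$V_j$ depends on the seed only through $\alpha_1,\dots,\alpha_j,\beta_{j+1},\dots,\beta_m$, and $Y_j$ only through $\alpha_1,\dots,\alpha_{j-1},\beta_{j+1},\dots,\beta_m$.*
3. *$V_0$ does not depend on the instruction, and $(V_0)_{11}=a_1$.*
4. *$(V_m)_{11}=a_{i_1}$ and $(V_m)_{21}=a_{i_2}$.*

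*Proof.* The first identity in (1) follows from the definition of $R_{j-1}$. Write $M_{j-1}=[X\mid X']$. Then $Y_j=[L_{j-1}XR_j\mid L_{j-1}X'R_j]$, so
$$\operatorname{stack}(Y_j)=\operatorname{diag}(L_{j-1},L_{j-1})M_jR_j.$$
This gives the second identity. Property (2) follows directly from the recursions.

For (3), neither $L_0$ nor $R_0$ involves the matrices $\Pi_j$. Column folds preserve the first column, so downward induction shows that the first column of each $R_j$ is $e_1$. Hence $(V_0)_{11}=a_1$.

For (4), we claim that for $\nu\in\{1,2\}$, row $\nu$ of $L_j$ is the unit vector selecting the row of $M_j$ that contains register $i_\nu$. This holds for $j=0$, as $M_0$ has one row. Suppose it holds for $j-1$. Rows $\nu$ and $w+\nu$ of $\operatorname{diag}(L_{j-1},L_{j-1})$ then select the two rows of $M_j$ that come from the left and right halves of that row of $M_{j-1}$. The permutation $\Pi_j$ puts the correct one in position $\nu$, and row folds preserve it. This proves the claim. Since $M_m$ has a single column and $R_m=(1,0,\dots,0)$, property (4) follows. ∎

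### B.3 A chain for the whole program

A *layer* consists of:

- a set $J$ of seed components;
- the set $Z$ of all matrices of one shape;
- a *true value* $z:\Omega\to Z$ that depends only on the components in $J$.

Two layers are *linked* if they can be named the parent $P$ and the child $C$, in either order, so that one of the following holds.

- **Relabeling.** We have $J_C=J_P$ and $z_C(\omega)=\pi_\omega(z_P(\omega))$, for bijections $\pi_\omega:Z_P\to Z_C$.
- **Fold.** The set $J_C$ is $J_P$ together with one new component $u\in U_r$, and $z_C(\omega)=F_u(z_P(\omega))$. Here $F_u$ is either $X\mapsto\Phi_uX$ on $\mathbb F^{(r+1)\times w}$ or $X\mapsto X\Phi_u^\top$ on $\mathbb F^{w\times(r+1)}$.

**Lemma B.3.** *For every program and initial memory, there are layers $0,1,\dots,K$, where*
$$K=T\,(2m(2w+1)+1),$$
*such that consecutive layers are linked, $z_0=V_0(a^0,\cdot)$, and $z_K=V_0(a^T,\cdot)$. Both $J_0$ and $J_K$ consist of all $\beta$ components, and every $Z_\lambda$ has at most $Q^{2w^2}$ elements. The sets $J_\lambda,Z_\lambda$ and the link maps do not depend on the memory contents.*

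*Proof.* Fix an instruction and a memory $a$. Assign to $V_j$ and $Y_j$ the components listed in Lemma B.2(2).

By Lemma B.2(1), $w$ column folds lead from $Y_j$ to $V_{j-1}$, each adding one component of $\beta_j$. Similarly, the relabeling $X\mapsto\Pi_j\operatorname{stack}(X)$ and $w$ row folds lead from $Y_j$ to $V_j$, each fold adding one component of $\alpha_j$. Links can be traversed in either direction, so $2w+1$ links join $V_{j-1}$ to $V_j$. Hence $m(2w+1)$ links join $V_0(a,\cdot)$ to $V_m(a,\cdot)$.

Let $a'$ be the memory after instruction (1), and put $E_\omega=V_m(e_h,\omega)$. Since $h\notin\{i_1,i_2\}$, Lemma B.2(4) gives $(E_\omega)_{11}=(E_\omega)_{21}=0$. Define
$$\pi_\omega(X)=X+c\,X_{11}X_{21}\,E_\omega.$$
This map preserves $X_{11}$ and $X_{21}$, so it is a bijection, inverted by replacing $c$ with $-c$. By linearity and Lemma B.2(4),
$$V_m(a',\omega)=\pi_\omega(V_m(a,\omega)).$$

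Append this relabeling, followed by the chain for $a'$ and the same instruction in reverse order. We have now joined $V_0(a,\cdot)$ to $V_0(a',\cdot)$ by $2m(2w+1)+1$ links. Since $V_0$ does not depend on the instruction, these chains can be concatenated over all $T$ instructions. Every matrix involved has at most $2w^2$ entries. ∎

## C The Linear System

Fix an instance of $\mathsf{Run}(Q,k,T)$ and its chain from Lemma B.3. Put
$$H=K|\Omega|,\qquad N=KQ^{5mw^2}.$$

**Unknowns.** For each layer $0<\lambda<K$, each assignment to the components in $J_\lambda$, and each $X\in Z_\lambda$, create one real unknown. We denote it by $x_\lambda(\omega,X)$, where $\omega$ is any seed extending the assignment. Thus seeds that agree on $J_\lambda$ refer to the *same* unknown. For the two end layers, the same notation stands for constants:
$$x_0(\omega,X)=\mathbb I[X=V_0(a^0,\omega)],\qquad x_K(\omega,X)=\mathbb I[X=V_0(a^{\rm goal},\omega)].$$

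**Residuals.** For each link with parent $P$ and child $C$, each $\omega\in\Omega$, and each $X\in Z_P$, create one residual. For a relabeling it is
$$\pm\Big(x_P(\omega,X)-x_C(\omega,\pi_\omega(X))\Big),\tag{2}$$
and for a fold it is
$$\pm\Big(x_P(\omega,X)-\frac1{|U_r|}\sum_{u\in U_r}x_C(\omega^u,F_u(X))\Big).\tag{3}$$
Here $\omega^u$ is $\omega$ with the new component set to $u$. The sign is $+$ when the parent comes first in the chain and $-$ otherwise. Residuals that coincide for different seeds are all kept.

There are at most $K|\Omega|Q^{2w^2}\le N$ residuals, and at most that many unknowns. After padding with zero rows and columns, write the vector of residuals as $b-Ax$, with $A\in\mathbb Q^{N\times N}$. All entries of $A$ and $b$ lie in $[-1,1]$ and are integer multiples of $Q^{-2w}$.

**Lemma C.1.** *The pair $(A,b)$ can be computed with work $N^{O(1)}$ and depth $(\log N)^{O(1)}$. Moreover:*

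1. *In a match, some $x^*\in\{0,1\}^N$ satisfies $\|b-Ax^*\|_s\le H^{1/s}/Q$.*
2. *In a mismatch, some $f\in\{0,1\}^N$ with exactly $H$ ones satisfies $A^\top f=0$ and $b^\top f=|\Omega|$.*

*Proof.* **Efficiency.** Rows and columns have labels of $O(\log N)$ bits. A column of $L_m$, or a row of $R_0$, is a product of $O(m)$ matrices of constant size. Hence each entry of $A$ can be computed from its labels and one instruction in $(\log N)^{O(1)}$ bit operations. The constants at the end layers also require a sum of $k$ scaled rows of $R_0$, and an entry of $b$ averages at most $N$ such constants. These sums have polylogarithmic depth, and all entries can be computed in parallel. The intermediate memories are never needed.

**Match.** Set $x^*_\lambda(\omega,X)=\mathbb I[X=z_\lambda(\omega)]$, and set the padding unknowns to zero. This is well defined because $z_\lambda$ depends only on $J_\lambda$. It agrees with the constants at both ends because $a^T=a^{\rm goal}$.

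Every residual (2) vanishes, since $\pi_\omega$ is a bijection. For a fold, $z_C(\omega^u)=F_u(z_P(\omega))$, so (3) equals
$$\pm\Big(\mathbb I[X=z_P(\omega)]-\Pr_{u}\big[F_u(X-z_P(\omega))=0\big]\Big).$$
This is zero when $X=z_P(\omega)$, and otherwise its magnitude is the collision probability in Lemma B.1. So for each of the $H$ pairs of a link and a seed, the residuals have $\ell_s$ norm at most $1/Q$. This proves (1).

**Mismatch.** For each link and each seed $\omega$, let $f$ select the residual with $X=z_P(\omega)$. For an arbitrary real vector $x$, put
$$\mu_\lambda=\sum_{\omega\in\Omega}x_\lambda(\omega,z_\lambda(\omega)).$$
For a relabeling, the selected residuals sum to $\pm(\mu_P-\mu_C)$. The same holds for a fold, because
$$\sum_{\omega}\frac1{|U_r|}\sum_u x_C\big(\omega^u,F_u(z_P(\omega))\big)=\sum_\omega\frac1{|U_r|}\sum_u x_C\big(\omega^u,z_C(\omega^u)\big)=\mu_C.$$
By the choice of signs, the link between layers $\lambda-1$ and $\lambda$ contributes $\mu_{\lambda-1}-\mu_\lambda$. Therefore $f^\top(b-Ax)=\mu_0-\mu_K$.

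Clearly $\mu_0=|\Omega|$. By Lemma B.2(3), the matrices $V_0(a^T,\omega)$ and $V_0(a^{\rm goal},\omega)$ differ in entry $(1,1)$ for every seed, so $\mu_K=0$. Thus $f^\top(b-Ax)=|\Omega|$ for all $x$, which proves (2). ∎

## D Proofs of the Main Theorems

### D.1 The reduction

**Lemma D.1.** *Fix $p\neq2$. From an instance of $\mathsf{Run}(Q,k,T)$ one can compute, with work $N^{O(1)}$ and depth $(\log N)^{O(1)}$, a regression instance with $N$ columns and $n\in\{2N,2N+1\}$ rows, together with an integer $\tau\ge1$. In one of the two cases (match or mismatch),*
$$\mathrm{opt}_p\le\tau,$$
*and in the other,*
$$\mathrm{opt}_p\ge\frac{Q}{6K}\,\tau.$$
*Which case gives the small value depends only on $p$. The entries are integers of magnitude at most $n^3$, and the matrix has full column rank and condition number $n^{O(1)}$.*

*Proof.* Let $W=NQ$. This is a multiple of $Q^{2w}$, so $WA$ and $Wb$ are integral.

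**Case $p>2$.** Apply Lemma C.1 with $s=p$. Take the regression problem in $x\in\mathbb R^N$ whose residual vector is
$$\big(W(Ax-b),\ x\big).$$
In a match, substituting $x^*$ gives
$$\mathrm{opt}_p\le WH^{1/p}/Q+N\le2NH^{1/p}.$$
In a mismatch, Hölder's inequality gives $|\Omega|=f^\top(b-Ax)\le H^{1-1/p}\|b-Ax\|_p$ for every $x$. Since $|\Omega|=H/K$,
$$\mathrm{opt}_p\ge WH^{1/p}/K=NH^{1/p}\,Q/K.$$
Take $\tau=2N\lceil H^{1/p}\rceil$, which is at most $4NH^{1/p}$.

**Case $p<2$.** Apply Lemma C.1 with the conjugate exponent $s$, defined by $1/p+1/s=1$. Take the regression problem in $y\in\mathbb R^N$ whose residual vector is
$$\rho(y)=\big(y,\ WA^\top y,\ W(b^\top y-|\Omega|)\big).\tag{4}$$
In a mismatch, $\rho(f)=(f,0,0)$, so $\mathrm{opt}_p\le H^{1/p}$. In a match, every $y$ satisfies
$$|\Omega|=(b-Ax^*)^\top y+(x^*)^\top A^\top y-(b^\top y-|\Omega|).$$
Applying Hölder's inequality to each term gives
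$$|\Omega|\le\|\rho(y)\|_p\left(\frac{H^{1/s}}Q+\frac NW+\frac1W\right)\le\|\rho(y)\|_p\,\frac{3H^{1/s}}Q.$$
Hence $\mathrm{opt}_p\ge H^{1/p}Q/(3K)$. Take $\tau=\lceil H^{1/p}\rceil$, which is at most $2H^{1/p}$.

In both cases $\tau$ can be computed in $(\log N)^{O(1)}$ bit operations, because $1/p$ is a fixed rational. Every entry has magnitude at most $W|\Omega|\le N^3$. The matrix contains the $N\times N$ identity among its rows, so its smallest singular value is at least $1$. Its largest singular value is at most its Frobenius norm, which is $n^{O(1)}$. ∎

**Corollary D.2.** *Fix $p\ne2$. Given a circuit of size $S$, its input, and an integer $\Gamma\ge2$, one can compute an instance as in Lemma D.1 with*
$$\log n=O\big(\log S\cdot\log(S\Gamma)\big),$$
*such that the output of the circuit is determined by whether $\mathrm{opt}_p\le\tau$ or $\mathrm{opt}_p\ge\Gamma\tau$. The computation has work $n^{O(1)}$ and depth $(\log n)^{O(1)}$.*

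*Proof.* Lemma A.1 gives $m=O(\log S)$ and $K=O(S\log S)$, neither of which depends on $Q$. Let $Q$ be the least prime that is at least $6K\Gamma$. By Bertrand's postulate $Q\le12K\Gamma$, and $Q$ can be found by trial division in space $O(\log Q)$. Apply Lemma D.1, noting that $\log N=\log K+5mw^2\log Q$. ∎

### D.2 Proof of Theorem 3.2

Let $g=\lceil1/\varepsilon\rceil$, and apply Corollary D.2 with $\Gamma=2^{\lceil\log S\rceil^g}$. Then $\log n=O((\log S)^{g+1})$. Since $(g+1)(1-\varepsilon)\le g-\varepsilon$,
$$2^{(\log n)^{1-\varepsilon}}=\Gamma^{o(1)}\qquad\text{as }S\to\infty.\tag{5}$$
For large $S$, an approximation with this factor returns a value below $\Gamma\tau$ in one case and at least $\Gamma\tau$ in the other. It therefore evaluates the circuit.

Because $\log n$ is polylogarithmic in $S$, the reduction followed by a $\mathsf{qNC}$ approximation is a $\mathsf{qNC}$ algorithm for circuit evaluation. This gives $\mathsf P\subseteq\mathsf{qNC}$, a contradiction. The claims about entries and conditioning come from Lemma D.1. ∎

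### D.3 Proof of Theorem 3.3

Let $G$ be the approximation factor.

For (1), apply Corollary D.2 with a constant $\Gamma>G$. Then $\log n=O(\log^2S)$. The resulting algorithm for circuit evaluation has work $2^{O(\log^2S)}$ and depth $D(n)+(\log n)^{O(1)}=S^{o(1)}$. The claim follows from $\mathsf P$-completeness.

For (2), apply Lemma D.1 directly. With $k$ fixed and $T\le\sqrt Q$, we have $K=O(\sqrt Q\log k)$. For large $Q$ it follows that $Q/(6K)>G$ and $Q\le n\le Q^{6w^2\log k}$. The total work is $n^{O(1)}\le Q^{C\log k}$, with $C$ independent of $k$, and the depth is $Q^{o(1)}$. ∎

### D.4 Proof of Theorem 4.2

We may take the constants $c,C$ in Definition 4.1 to be rational. If $p_0=p_\infty=2$, the optimal loss lies between $c\,\mathrm{opt}_2^2$ and $C\,\mathrm{opt}_2^2$. By Proposition 3.1, outputting the latter is a $(C/c)$-approximation in $\mathsf{NC}$.

Otherwise, choose $p\in\{p_0,p_\infty\}$ with $p\ne2$, and take the instance from Appendix D.2. Multiplying its response vector by a positive number multiplies $\mathrm{opt}_p$ by that number.

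**Case $p=p_\infty$.** For all $t$ we have $c(|t|^p-1)\le\varphi(t)\le C(|t|^p+1)$. Multiply the responses by $n$. In the small case, the optimal loss is at most
$$C\big((n\tau)^p+n\big)\le2C(n\tau)^p.$$
In the large case, it is at least
$$c\big((n\Gamma\tau)^p-n\big)\ge\tfrac c2(n\Gamma\tau)^p.$$

**Case $p=p_0$.** Divide the responses by $\Gamma\tau$. In the small case, some residual vector has $\ell_p$ norm at most $1/\Gamma$, so its loss is at most $C\Gamma^{-p}$.

In the large case, every residual vector $\rho$ has $\|\rho\|_p\ge1$. If one of its entries has magnitude at least $1$, the loss is at least $c$. Otherwise the loss is at least $c\|\rho\|_p^p\ge c$.

In both cases the gap is at least $c\Gamma/(4C)$. By (5), this exceeds the approximation factor for large $S$, and we conclude as in Appendix D.2. ∎

### D.5 Proof of Theorem 4.3

Take the instance from Appendix D.2 with $p=1$, so that $\tau=H$. Write (4) as $\rho(y)=(y,e(y))$, where $e(y)\in\mathbb R^{N+1}$ is affine in $y$. Consider the Lasso objective
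$$\Lambda(y)=\|(N+1)\,e(y)\|_2^2+\|y\|_1.$$
In a mismatch, $\Lambda(f)=\tau$. In a match, the Cauchy–Schwarz inequality and the bound $t^2\ge t-1/4$ give, for every $y$,
$$\Lambda(y)\ge\|e(y)\|_1^2+\|y\|_1\ge\|\rho(y)\|_1-\tfrac14\ge\Gamma\tau/2.$$
The instance has $N+1\le n$ rows and a gap of at least $\Gamma/2$. Equation (5) and the argument in Appendix D.2 complete the proof. ∎
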